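# Exact Distributed Matrix Scaling in Directed Graphs with Constant Memory in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider synchronous anonymous nodes that broadcast over a fixed, strongly connected directed graph and know only their own out-degrees. We give a deterministic algorithm with which $n$ such nodes obtain, in exact arithmetic, a primitive doubly stochastic weight matrix after $O(n\log n)$ rounds. Each node stores and broadcasts a constant number of scalars, and its work per round is proportional to its in-degree. With these resources, the scaling algorithms of Domínguez-García and Hadjicostis converge only asymptotically, whereas finite-time methods based on minimal polynomials store on the order of $n$ scalars per node. The number of rounds is optimal in this model up to the logarithmic factor. The same bounds hold for computing the exact average of integer initial values. A randomized variant, which needs a shared prime and bounds on the network size and on the integers involved, uses words of length logarithmic in these bounds.**

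***Index Terms*—Average consensus, directed graph, distributed algorithms, finite-time convergence, matrix scaling.**

## I. Introduction and Background

Many distributed estimation, control, and optimization schemes have each node repeatedly combine its value with those of its neighbors. For all nodes to have equal influence on the outcome, the weights are usually required to form a doubly stochastic matrix. Such weights are easy to choose over bidirectional links. Over directed links, the correct choice at one node can depend on the entire network.

Domínguez-García and Hadjicostis [1] solved this problem with very modest resources. Their nodes have no identifiers, know their out-degrees, keep a few scalars, and send the same message to all out-neighbors. Their main results [1, Thms. 2, 4, 5, 6] state that, on a strongly connected graph, the weights converge asymptotically to a primitive doubly stochastic matrix. Geometric rates were later established for one of these algorithms [2] and for related balancing iterations [3].

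Exact weights can be obtained in $O(n)$ rounds by giving up constant memory. A node can record on the order of $n$ terms of a linear iteration and extrapolate to the limit [4], [5], [6]. It can also reconstruct a quotient of the network from long messages [7].

In this paper, we show that exactness and nearly linear time are compatible with the resources used in [1]. For a fixed strongly connected graph and synchronous rounds, we prove the following.

1. In exact arithmetic, and with no knowledge of $n$, the nodes deterministically reach doubly stochastic weights in $O(n\log n)$ rounds with a constant number of registers each (Theorem 1). Every deterministic anonymous algorithm needs $\Omega(n)$ rounds in the worst case (Proposition 2).
2. The same bounds hold for the exact average of integer initial values (Corollary 1). By contrast, the consensus iteration of [1] can need exponentially many rounds to reach constant relative accuracy (Proposition 1).
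3. Suppose the nodes share a random prime, a bound $N\ge n$, and a bound $B$ on the initial values and on the smallest integer balancing weights. Then $O(\log(NB))$ bits of memory and $O(N\log N)$ rounds suffice with high probability (Theorem 2).

Our starting point is a two-vector recursion of a known type [8], [9], whose coefficients are read from the values seen at one node. Two obstacles prevent its direct use. First, a single node need not observe every mode of the network. Second, all nodes must apply each coefficient simultaneously, and flooding the coefficients one at a time takes quadratic time in the worst case. We remove the first obstacle with an auxiliary iteration that exposes every relevant mode at every node. We remove the second by organizing the network into a one-way pipeline that computes coefficients in blocks and delivers them to all nodes in step.

Section II gives the model and ancillary results. Section III states the main theorem and the lower bounds. Section IV presents and analyzes the algorithms, and Section V concludes.

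## II. Preliminaries

### A. Notation

The all-ones vector is $\mathbf 1$, and $x\circ y$ is the entrywise product of two vectors. The symbol $\|\cdot\|_1$ denotes the vector 1-norm and the induced matrix norm. Logarithms are to base two, and all constants in $O(\cdot)$ are absolute.

### B. Graph Theoretic Notions and Computation Model

Throughout, $\mathcal G=\{\mathcal V,\mathcal E\}$ is a fixed, strongly connected directed graph without self-loops, with $n\ge2$ nodes and diameter $D$. Node $j$ has in-degree $\mathcal D_j^-$ and out-degree $\mathcal D_j^+$. The adjacency matrix $A$ has $A_{ji}=1$ if $j$ receives from $i$, and $A_{ji}=0$ otherwise. We define
$$L=\operatorname{diag}(\mathcal D_1^+,\dots,\mathcal D_n^+)-A,\qquad H=I+L .$$
The matrix $I-L/n$ is irreducible and column stochastic. By the Perron–Frobenius theorem, the kernel of $L$ is spanned by a vector $\pi>0$ with $\mathbf 1^\top\pi=1$.

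For a nonempty set $S\subseteq\mathcal V$, *layer $d$ of $S$* consists of the nodes at directed distance $d$ from $S$. The number of nonempty layers is $e(S)\le D+1$. Every node in layer $d+1$ has an in-neighbor in layer $d$.

The nodes start together and run the same deterministic program in synchronous rounds. Node $j$ knows $\mathcal D_j^+$ and has a constant number of real registers. In each round, it broadcasts a constant number of scalars and reads the unlabeled messages of its in-neighbors. It then performs $O(\mathcal D_j^-)$ exact additions, subtractions, multiplications, divisions, and comparisons. No rounding operation is available.

If node $j$ holds entry $j$ of a vector, multiplying the vector by $A$, $L$, or $H$ takes one round. Given a bound $N\ge n$, the nodes can compute a maximum, or their distances from a marked set, by flooding for $N$ rounds.

### C. Ancillary Results

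*Lemma 1:* Let $u\in\mathbb R^n$ and $r=Lu$, and let $\chi$ be the monic polynomial of least degree with $\chi(H)r=0$. Then $\deg\chi\le n-1$, $\chi(0)\ne0$, and $\chi(1)\ne0$. If $u$ is an integer vector, $\chi$ has integer coefficients. If $\chi$ divides $p$ and $p(1)\neq0$, then
$$p(H)u/p(1)=(\mathbf 1^\top u)\,\pi. \tag{1}$$

*Proof:* Since $\mathbf 1^\top L=0$, the subspace $\{x:\mathbf 1^\top x=0\}$ contains $r$ and is invariant under $H$. It has dimension $n-1$, and $L=H-I$ is invertible on it because it does not contain $\pi$. Hence $\deg\chi\le n-1$ and $\chi(1)\neq0$. The matrix $H$ is strictly column diagonally dominant, so $\chi(0)\ne0$.

For integer $u$, the polynomial $\chi$ is a monic rational divisor of the characteristic polynomial of $H$. By Gauss's lemma, it has integer coefficients.

Finally, $Lp(H)u=p(H)r=0$, so $p(H)u$ is a multiple of $\pi$. Its entries sum to $p(1)\mathbf 1^\top u$, which gives (1). ■

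Let $w_0=1,w_1,w_2,\dots$ be a linearly recurrent sequence over a field. For a polynomial $p=\sum_kp_kz^k$, write $\langle p\rangle=\sum_kp_kw_k$. The polynomials satisfying $\langle z^ip\rangle=0$ for all $i\ge0$ are the multiples of a monic polynomial $\mu$, the *minimal polynomial* of the sequence. It is the denominator, in lowest terms, of $f(z)=\sum_kw_kz^{-k-1}$.

Starting from $(a,b,\eta)=(1,z,0)$, consider the recursion
$$
(a,b,\eta)\leftarrow
\begin{cases}
(a,\ zb,\ \eta+1), & \langle b\rangle=0,\\
(z(a-\gamma b),\ b,\ \eta-1), & \langle b\rangle\ne0,\ \eta>0,\\
(b,\ z(a-\gamma b),\ 1), & \langle b\rangle\ne0,\ \eta=0,
\end{cases}\tag{2}
$$
where $\gamma=\langle a\rangle/\langle b\rangle$ in the last two cases. We call the applicable case, together with $\gamma$, the *instruction* of the step.

Recursion (2) is induced dimension reduction [8] with the pivoting rule of the Padé algorithm of Beckermann and Labahn [9]. We prove the property we need for completeness.

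*Lemma 2:* After any number $K\ge2\deg\mu-1$ of steps of (2), we have $b=\kappa z^k\mu$ for some $\kappa\ne0$ and $k\ge0$.

*Proof:* Say that $p$ has *order* $\alpha$ if $p=z^\alpha\tilde p$, where $\tilde p$ is a polynomial with $\langle z^i\tilde p\rangle=0$ for $0\le i<\alpha$. The polynomials of order $\alpha$ form a vector space that contains those of every higher order. If $p$ has order $\alpha$ and $\langle p\rangle=0$, then $zp$ has order $\alpha+1$.

By induction, after $K$ steps $a$ and $b$ have orders $\alpha$ and $\beta$ with $\alpha+\beta=K$ and $\beta-\alpha=\eta\ge0$. Thus $\beta\ge\deg\mu$. The sequence $\langle z^i\tilde b\rangle$ satisfies the recurrence given by $\mu$ and begins with $\deg\mu$ zeros, so it vanishes. Therefore $b=g\mu$ for some polynomial $g$.

Let $p^\sharp$ be the polynomial part of $pf$, so that $(zp)^\sharp=zp^\sharp+\langle p\rangle$. In (2), only polynomials with $\langle p\rangle=0$ are multiplied by $z$. Each step therefore multiplies $ab^\sharp-ba^\sharp$ by $\pm z$. This expression is initially $w_0=1$, so it ends as $\pm z^K$. Since $\mu f$ is a polynomial, $g$ divides both $b$ and $b^\sharp=g\mu f$. Hence $g$ divides $z^K$. ■

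*Example 1:* For the sequence $1,0,1,0,\dots$, the successive pairs $(a,b)$ are $(1,z)$, $(1,z^2)$, $(z-z^3,z^2)$, and $(z^2,z^2-z^4)$. The last $b$ equals $-z^2\mu$, with $\mu=z^2-1$. □

## III. Distributed Average Consensus via Exact Weight Matrix Scaling

### A. Average Consensus with Time-Varying Weights

Let $\overline P=A\operatorname{diag}(1/\mathcal D_1^+,\dots,1/\mathcal D_n^+)$. Following [1], node $j$ controls a number $\delta_j[k]\in(0,1]$, and the weight matrix at round $k$ is
$$P[k]=\overline P\Delta[k]+I-\Delta[k],\qquad \Delta[k]=\operatorname{diag}(\delta_1[k],\dots,\delta_n[k]). \tag{3}$$
This matrix is column stochastic, and all edges leaving a node carry the same weight. To approach the average $\overline u=\mathbf 1^\top u/n$ of initial values $u$, the nodes in [1] run
$$x[k+1]=P[k]x[k],\qquad x[0]=u. \tag{4}$$

### B. Distributed Matrix Scaling in Finite Time

Our target is the matrix $P^*$ of the form (3) with
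$$\delta_j^*=\frac{\mathcal D_j^+\pi_j}{2\max_i\mathcal D_i^+\pi_i}\in(0,1/2]. \tag{5}$$
The vector $(I-P^*)\mathbf 1$ is a multiple of $L\pi=0$, so $P^*$ is doubly stochastic. It is primitive because its diagonal entries and all its edge weights are positive.

***Theorem 1:*** In the model of Section II-B, the following hold on every strongly connected graph.

1) If the nodes share a bound $N\ge n$, every node $j$ can compute $\delta_j^*$ and halt within $O(N\log(D+1))$ rounds. The diameter need not be known.

2) Without any such bound, the nodes can generate matrices $P[k]$ of the form (3) that are primitive for all $k$ and satisfy
$$P[k]=P^*\qquad\text{for all }k\ge Cn\log n,$$
where $C$ is an absolute constant.

The proof is given in Section IV.

### C. Limits on Convergence Time

The next bound uses a standard example of a slow directed random walk. It applies to (4) driven by any of the algorithms in [1], and it explains why we compute exact averages by a separate route.

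*Proposition 1:* For each $n\ge3$ there are a graph and an initial vector with $\overline u>0$ such that, for every choice of $\delta_j[k]\in[0,1]$, iteration (4) has $x_n[k]<\overline u/2$ whenever $k<2^{n-3}/n$.

*Proof:* Take edges $j\to j+1$ for $j<n$ and $j\to1$ for $j>1$, and let $u=(1,0,\dots,0)^\top$. The values remain nonnegative and sum to one, so node 2 receives at most $k$ in total during $k$ rounds. A node $j$ with $2\le j<n$ forwards to $j+1$ at most half of what it has received. Hence $x_n[k]\le k2^{-(n-2)}$, whereas $\overline u=1/n$. ■

*Proposition 2:* For each $m\ge1$ there is a graph with $n=3m+2$ nodes on which no deterministic anonymous algorithm produces a doubly stochastic matrix (3) before round $m$. This holds even if $n$ is known and memory and messages are unbounded.

*Proof:* Join two nodes by three internally disjoint directed paths with $m$ interior nodes each. Orient two of the paths in one direction and the third in the other. Label the last interior nodes of these paths 1, 2, and 3, respectively.

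Within distance $m-1$ upstream of these three nodes, all in-degrees and out-degrees equal one. For $k<m$, they therefore have the same state, and $\delta_1[k]=\delta_2[k]=\delta_3[k]>0$. Unit row sums at the merging node and along the third path would require $\delta_3[k]=\delta_1[k]+\delta_2[k]$, which is impossible. ■

## IV. Distributed Weight Matrix Scaling with Constant Memory

Algorithms 1 and 2 compute $(\mathbf 1^\top u)\pi$ for an integer vector $u$. They use a common bound $N\ge n$, which we round up to a power of two. Algorithm 3 applies them with $u=\mathbf 1$ and removes the need for the bound.

### A. Algorithm 1

This algorithm gives every node a sequence whose minimal polynomial can serve as $p$ in (1). It also gives every node a label that determines its sequence.

*1) Algorithm Formulation:* For a scalar $\sigma$ and a vector $\phi$, define the linear map
$$M(x,w)=\big(Hx,\ \sigma Aw+\phi\circ Lx\big) \tag{6}$$
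on $\mathbb R^{2n}$. One application of $M$ takes one round. Let $v_0=(u,\mathbf 1)$, and let $w[k]$ be the second component of $M^kv_0$. With $r=Lu$, we have
$$w[0]=\mathbf 1,\qquad w[k+1]=\sigma Aw[k]+\phi\circ H^kr. \tag{7}$$

**Algorithm 1**

1. Obtain $U=\max\{1,\max_j|u_j|\}$ by flooding.
2. By repeated squaring, compute $Q=4NU$, $\tau=Q^{5N^2}$, $\sigma=\tau^{N^2}$, and $\rho=\sigma^{4N}$.
3. Compute $\phi=\sum_{i=0}^{N-1}\tau^iH^ir$.
4. Iterate $M$ from $v_0$ to compute $\psi=\sum_{k=0}^{2N-1}\rho^kw[k]$.

Node $j$ keeps $\phi_j$ and its *label* $\psi_j$. Both sums are accumulated term by term, so the algorithm uses $O(N)$ rounds and a constant number of registers.

*2) Analysis:* Let $\mu_\ell$ be the minimal polynomial of $(w_\ell[k])_{k\ge0}$. It divides the characteristic polynomial of $M$, so $\deg\mu_\ell\le2n$.

*Lemma 3:* For every node $\ell$, the polynomial $\chi$ of Lemma 1 divides $\mu_\ell$, and $\mu_\ell(1)\ne0$.

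*Proof:* Define the vector polynomial $v(z)$ by substituting $H$ for $y$ in $(\chi(z)-\chi(y))/(z-y)$ and applying the result to $r$. It has integer coefficients, and $(zI-H)v(z)=\chi(z)r$. By (7),
$$\sum_{k\ge0}w[k]z^{-k-1}=(zI-\sigma A)^{-1}\Big(\mathbf 1+\frac{\phi\circ v(z)}{\chi(z)}\Big). \tag{8}$$
We have $\chi(1)\ne0$ and $\det(I-\sigma A)\equiv1\pmod\sigma$. Thus (8) has no pole at 1, and $\mu_\ell(1)\ne0$.

If $\chi=1$, nothing remains to be shown. Otherwise, introduce indeterminates $X,Y$ and put $\Phi(Y)=\sum_{i<N}Y^iH^ir$. For each complex root $\lambda$ of $\chi$, define
$$G_\lambda(X,Y)=\det(\lambda I-XA)\,\Big[\operatorname{adj}(\lambda I-XA)\big(\Phi(Y)\circ v(\lambda)\big)\Big]_\ell .$$
If $G_\lambda(\sigma,\tau)\ne0$, then entry $\ell$ of (8) has a pole at $\lambda$ whose order is the multiplicity of $\lambda$ in $\chi$. It therefore suffices to prove $G_\lambda(\sigma,\tau)\ne0$ for every root.

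We first show that $G_\lambda$ is not the zero polynomial. Suppose that it is. Since $\lambda\ne0$, we can expand $(\lambda I-XA)^{-1}$ as a power series in $X$. Comparing coefficients gives
$$\big[A^k\big(H^ir\circ v(\lambda)\big)\big]_\ell=0\qquad\text{for all }k\ge0,\ 0\le i<N .$$
The vector $v(\lambda)$ is a complex linear combination of the real vectors $H^ir$, $i<N$, and hence so is its conjugate. It follows that
$$\sum_j(A^k)_{\ell j}\,|v_j(\lambda)|^2=0\qquad\text{for all }k\ge0 .$$
Strong connectivity now forces $v(\lambda)=0$. This contradicts the minimality of $\chi$, because $v(\lambda)=\chi_\lambda(H)r$ with $\chi_\lambda(y)=\chi(y)/(y-\lambda)$.

Next, we bound the coefficients. Call the sum of the moduli of a polynomial's coefficients its *size*, which is subadditive and submultiplicative. From $|\lambda|\le\|H\|_1\le2N$ and $\|r\|_1\le Q^2$, we obtain the following bounds.

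- The vector $v(\lambda)$ results from applying at most $N-2$ matrices of norm at most $Q$ to $r$, so $\|v(\lambda)\|_1\le Q^N$.
- Each entry of $\Phi$ has size at most $NQ^{N+1}\le Q^{N+2}$.
- The sizes in each column of $\lambda I-XA$ sum to at most $Q$, so its determinant and cofactors have size at most $Q^N$.

Thus $G_\lambda$ has size at most $Q^{4N+2}\le Q^{5N}$.

Let $G=\prod_\lambda G_\lambda$, with roots counted by multiplicity. This product is symmetric in the roots of a monic integer polynomial, so $G$ is a nonzero element of $\mathbb Z[X,Y]$. It has at most $N-1$ factors, so its size is less than $\tau$ and its degree in $Y$ is less than $N^2$. Hence $G(Y^{N^2},Y)$ is a nonzero integer polynomial of size less than $\tau$. A nonzero integer root would divide its lowest nonzero coefficient, so $\tau$ is not a root. This proves $G(\sigma,\tau)\neq0$. ■

*Lemma 4:* We have $|w_j[k]|\le\sigma^{2k+1}$ for all $j$ and $k$. If $\psi_i=\psi_j$, then $w_i[k]=w_j[k]$ for all $k$.

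*Proof:* The entries of $\phi$ are bounded in modulus by $\tau^{N-1}Q^{N+2}\le\sigma$, and those of $H^kr$ by $Q^{k+2}\le\sigma^{k+1}$. The first claim follows by induction from (7), since $N\sigma^{2k+2}+\sigma^{k+2}\le\sigma^{2k+3}$.

For $k<2N$, the integers $w_i[k]-w_j[k]$ therefore have modulus less than $\rho$. If $\psi_i=\psi_j$, the first nonzero one among them would be divisible by $\rho$, so all of them vanish. The Cayley–Hamilton theorem for $M$ extends the equality to every $k$. ■

### B. Algorithm 2

This algorithm carries out $4N$ steps of (2). Anonymous nodes may be unable to elect a single leader, but by Lemma 4 any set of nodes with a common label can act as one.

*1) Algorithm Formulation:* For a nonempty set of nodes $W$, let $\operatorname{top}(W)$ consist of those with the largest label in $W$.

The polynomials in (2) are never stored. Node $j$ keeps only its two entries of each of the vectors $a(M)v_0$ and $b(M)v_0$, together with $a(1)$, $b(1)$, and $\eta$. Once all nodes know an instruction, they can execute it in one round, because multiplication by $z$ corresponds to one application of $M$.

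**Algorithm 2**

1. Set $S=\operatorname{top}(\mathcal V)$.
2. Set $T=\operatorname{top}(\text{last layer of }S)$. If $e(T)>2e(S)$, replace $S$ by $T$ and repeat this line.
3. Let $s$ be the least power of two with $s\ge2e(S)$. Let $\Lambda$ be the least power of two with $\Lambda\ge2\log s$.
4. Form a line of *cells*. For $0\le c<2s$, cell $c$ is hosted by every node in layer $\lfloor c\,e(S)/(2s)\rfloor$ of $S$. For $0\le d<e(T)$, cell $2s+d$ is hosted by every node in layer $d$ of $T$.
5. Initialize (2) for the sequence $w_\ell[k]$ common to all $\ell\in S$.
6. Repeat $4N/s$ times: compute the next $s$ instructions (Lemma 6), and then deliver and execute them (Lemma 7).
7. Output $y_j=(b(H)u)_j/b(1)$ at each node $j$.

The numerator in line 7 is available because $b(H)u$ is the first component of $b(M)v_0$. The parameters satisfy
$$e(T)\le s<4e(S)\le4N,\qquad 2\le\Lambda\le s,\qquad \Lambda=O(\log(D+1)). \tag{9}$$

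*2) Convergence Analysis:* We first show that the cells behave as a one-way array of processors.

*Lemma 5:* Lines 1–4 take $O(N\log(D+1))$ rounds. Every node hosts at most nine cells, exactly one of which has its index in $[2s,3s)$. Within the model of Section II-B, the network can simulate, round for round, any process in which:

- each cell holds a constant number of scalars;
- each cell is updated from its own state and that of its predecessor by a constant number of operations;
- cell 0 may also read data common to all nodes of $S$.

*Proof:* One execution of line 2 needs a constant number of floods. Each repetition more than doubles $e(S)\le D+1$. A node in layer $d$ of $S$ finds its cells in $2s$ rounds, by counting through $c$ and testing whether $2sd\le c\,e(S)<2s(d+1)$. This proves the time bound.

Since $2s<8e(S)$, each layer of $S$ hosts at most eight of the first $2s$ cells. The layers of $T$ partition $\mathcal V$ and $e(T)\le s$, so each node hosts exactly one further cell, with index in $[2s,3s)$.

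Every host of cell $c+1$ either hosts cell $c$ or has an in-neighbor that does. Within either layering, this holds because consecutive cells lie in equal or consecutive layers. For $c=2s-1$, it holds because $T$ is contained in the last layer of $S$, which hosts that cell.

Each node broadcasts the indices and states of its cells in every round. By induction, all hosts of a cell hold the same state and compute the same update. ■

*Lemma 6:* Number the next $s$ instructions $0,\dots,s-1$. In $O(s)$ rounds, each cell $i<s$ can obtain instruction $i$.

*Proof:* Put $a_k=\langle z^ka\rangle$ and $b_k=\langle z^kb\rangle$. The nodes copy $a(M)v_0$ and $b(M)v_0$ and repeatedly apply $M$ to the copies. At time $k$, every node of $S$ reads the same pair $(a_k,b_k)$ from its $w$-entries and feeds it to cell 0.

The pair $(a_0,b_0)$ and the value of $\eta$ determine the next instruction. After that instruction, pair number $k$ becomes
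$$(a_k,\ b_{k+1}),\qquad(a_{k+1}-\gamma b_{k+1},\ b_k),\qquad\text{or}\qquad(b_k,\ a_{k+1}-\gamma b_{k+1}),$$
according to the case in (2).

Each cell thus determines its instruction from its first input pair and passes on the updated $\eta$. It produces output pair $k$ from input pairs $k$ and $k+1$, remembering only the instruction and one previous pair. By induction, cell $i$ receives its pair number $k$ at time $2i+k$. All $s$ instructions are known by time $2s$. ■

The remaining task is delivery. Sending the instructions straight down the line would force early cells to buffer many of them while late cells catch up. We instead route copies along paths of equal duration, staggered so that they never accumulate in a cell.

*Lemma 7:* Suppose that each cell $i<s$ holds instruction $i$. Using a constant number of registers, the nodes can execute these instructions in order, each one simultaneously at all nodes, within $O(s\Lambda)$ rounds.

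*Proof:* Let $J=\log(s/\Lambda)$, and let $h_g=s/2^{g+1}$ for $0\le g<J$. Every $h_g$ is a multiple of $\Lambda$, the $h_g$ sum to $s-\Lambda$, and $2J\le\Lambda$.

A *token* consists of an instruction and a constant number of counters that govern its motion. Tokens move only forward and are discarded if they leave the line. Instruction $i$ goes through three phases.

*Approach.* A token leaves cell $i$ at time $i(\Lambda+1)$ and advances one cell per round. It reaches cell $s+\Lambda$ at time $i\Lambda+s+\Lambda$.

*Splitting.* This phase has stages $g=0,\dots,J-1$. A token that starts stage $g$ in cell $c_0$ at time $t_1$ is replaced by a fast token and a slow token. At time $t_1+\theta$, for $0\le\theta<2h_g$, they occupy cells $c_0+\theta$ and $c_0+\lfloor\theta/2\rfloor$, respectively. For $\theta=2h_g$ and $\theta=2h_g+1$, they rest in cells $c_0+2h_g$ and $c_0+h_g$. The stage ends at time $t_1+2h_g+2$.

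*Sweep.* The subset sums of the $h_g$ are $0,\Lambda,\dots,s-\Lambda$. After splitting, there is therefore one token in each existing cell among $2s,2s+\Lambda,\dots,3s-\Lambda$. The time is then $t_0+i\Lambda$, where $t_0=3s-\Lambda+2J\le3s$. Each token visits its current cell and the next $\Lambda-1$ cells in consecutive rounds, and then disappears.

Every existing cell in $[2s,3s)$ is thus swept by instruction $i$ during the interval $[t_0+i\Lambda,\ t_0+(i+1)\Lambda)$. Each node hosts one such cell. It saves the instruction and executes it at time $t_0+(i+1)\Lambda$. This proves simultaneity and the time bound.

It remains to bound the number of tokens in a cell $c$ at a time $t$. An approaching token satisfies $t-c=i\Lambda$, so there is at most one. There is also at most one sweeping token, since $t$ determines $i$ and the swept intervals are disjoint.

For the splitting phase, the construction has two properties.

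- The cells in which the tokens of an instruction start stage $g$ do not depend on the instruction. They are multiples of $\Lambda$ and are at least $2h_g$ apart.
- The time at which an instruction starts stage $g$ is congruent to $2g$ modulo $\Lambda$. Different instructions have different starting times.

A token of stage $g$ in cell $c$ at time $t$ therefore satisfies, modulo $\Lambda$,
$$
\begin{aligned}
t-c&\equiv2g &&\text{if it is fast and not yet resting},\\
t-2c&\equiv2g\text{ or }2g+1 &&\text{if it is slow and not yet resting},\\
t&\equiv2g\text{ or }2g+1 &&\text{if it is resting}.
\end{aligned}
$$
Since $2g+1<\Lambda$, the pair $(c,t)$ determines $g$ in each of these three classes.

In the first two classes, the spacing of the starting cells then determines $c_0$. The starting time is now known to within one round, which identifies the instruction because $\Lambda\ge2$. In the third class, $t$ and $g$ identify the instruction, and its tokens rest in distinct cells. Each class thus contributes at most one token. A cell never holds more than five tokens in all, so Lemma 5 applies. ■

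*Example 2:* For $s=16$ we have $\Lambda=8$ and $J=1$. Each instruction travels to cell 24 and splits into tokens that reach cells 32 and 40 together. These sweep cells 32–39 and 40–47, and all nodes execute instruction $i$ at time $50+8i$. □

*Proposition 3:* For integer $u$ and $N\ge n$, Algorithms 1 and 2 output $y=(\mathbf 1^\top u)\pi$ within $O(N\log(D+1))$ rounds.

*Proof:* By Lemma 4, all $\ell\in S$ have the same sequence, and it begins with 1. By Lemmas 5–7, the nodes carry out $4N\ge2\deg\mu_\ell$ steps of (2) for this sequence. Lemma 2 gives $b=\kappa z^k\mu_\ell$ with $\kappa\neq0$. By Lemma 3, $\chi$ divides $b$ and $b(1)\ne0$, so (1) yields the stated output.

Line 6 takes $(4N/s)\cdot O(s\Lambda)=O(N\Lambda)$ rounds. The time bound follows from (9) and Lemma 5. ■

### C. Algorithm 3

*1) Algorithm Formulation:* The nodes try $N=2,4,8,\dots$ in consecutive epochs. Epoch $N$ lasts $C_0N\log N$ rounds. By Proposition 3, the absolute constant $C_0$ can be chosen so that the steps below finish whenever $N\ge n$.

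**Algorithm 3**

Each node starts with $\delta_j=1/2$. In epoch $N$, it does the following.

1. Reset the working registers, and run Algorithms 1 and 2 with $u=\mathbf 1$.
2. Obtain $\max_i\mathcal D_i^+y_i$ by flooding.
3. At the end of the epoch, replace $\delta_j$ by $\mathcal D_j^+y_j/(2\max_i\mathcal D_i^+y_i)$, provided that this number lies in $(0,1/2]$.

When $N<n$, different nodes may obtain inconsistent data. A node that meets an undefined operation, or would exceed its allowance of registers, operations, or rounds, abandons the epoch and keeps its $\delta_j$.

*2) Convergence Analysis:*

*Proof of Theorem 1:* If $N\ge n$, Proposition 3 gives $y=n\pi$, so the number in line 3 is $\delta_j^*$. Running these steps once, without waiting for the epoch to end, proves part 1.

In Algorithm 3 we always have $\delta_j[k]\in(0,1/2]$, so every $P[k]$ is primitive. The first epoch with $N\ge n$ has $N<2n$. Epoch lengths at least double, so this epoch ends by round $2C_0N\log N=O(n\log n)$. It produces $P^*$, and so does every later epoch. This proves part 2. ■

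*Corollary 1:* In the model of Section II-B, the following hold.

1) For every real $u$, iteration (4) with the weights of Algorithm 3 converges to $\overline u\mathbf 1$.

2) For every integer $u$, all nodes can hold the exact value $\overline u$ from round $O(n\log n)$ onward, without knowing $n$. Given $N\ge n$, they can halt with this value in $O(N\log(D+1))$ rounds.

3) Suppose the nodes share $N\ge n$ and a real parameter $\rho$. For each real $u$ and all but finitely many $\rho$, they can compute $\overline u$ exactly in $O(N\log(D+1))$ rounds.

*Proof:* Iteration (4) preserves $\mathbf 1^\top x[k]$ and eventually uses the fixed primitive doubly stochastic matrix $P^*$. This proves part 1.

For part 2, run Algorithms 1 and 2 on $u$ and on $\mathbf 1$. Node $j$ obtains $(\mathbf 1^\top u)\pi_j$ and $n\pi_j$, whose ratio is $\overline u$. If no bound is known, use epochs as in Algorithm 3.

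For part 3, replace the parameters in Algorithm 1 by $\sigma=0$, $\phi=\mathbf 1$, and the given $\rho$. Then $w[k+1]=H^kr$. If nodes $i$ and $j$ have different sequences, $\psi_i-\psi_j$ is a nonzero polynomial in $\rho$. Outside a finite set of values of $\rho$, equal labels thus imply equal sequences, and Algorithm 2 produces $b=\kappa z^k\mu_\ell$ for $\ell\in S$.

Here $\mu_\ell$ divides $z\chi$, so $b(1)\ne0$. Moreover, $(H^ib(H)r)_\ell=\langle z^{i+1}b\rangle=0$ for all $i\ge0$. On the subspace of vectors with zero sum, the inverse of $L$ is a polynomial in $H$. Hence $u-(\mathbf 1^\top u)\pi$ is a linear combination of the $H^ir$, and $y_\ell=(\mathbf 1^\top u)\pi_\ell$. The nodes of $S$ divide this by $n\pi_\ell$, obtained from Proposition 3, and flood the result. ■

### D. Implementation with Finite Words

The numbers $\phi_j$ and $\psi_j$ are long integers. They serve only as generic coefficients and as labels, so residues can replace them. In this subsection we measure memory in bits and allow any local computation that fits in that memory.

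Let $\xi$ be the positive integer multiple of $\pi$ whose entries have greatest common divisor one. Placing weight $\xi_j$ on each edge leaving node $j$ balances the graph. Note that $\pi=\xi/\mathbf 1^\top\xi$.

***Theorem 2:*** There is an absolute constant $c$ with the following property. Let $u$ be an integer vector, and suppose the nodes share integers $N\ge n$ and $B\ge\max_j\max\{\xi_j,|u_j|\}$. Suppose they also share a prime $q$ drawn uniformly from the primes in $[R,2R]$, where $R=(NB)^c$. With probability at least $1-1/N$, every node $j$ obtains $\delta_j^*$ and $\overline u$ as exact fractions within $O(N\log(D+1))$ rounds. Each node's memory and each message have $O(\log(NB))$ bits.

*Proof:* Run Algorithms 1 and 2 modulo $q$, with $U=B$, on each of the inputs $u$ and $\mathbf 1$. Compare labels as integers in $\{0,\dots,q-1\}$. Counters and cell indices remain ordinary integers of $O(\log N)$ bits. The resource bounds follow, and we prove correctness for the input $u$. The argument for $\mathbf 1$ is the same.

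Consider the corresponding quantities over $\mathbb Q$. Each $\mu_\ell$ is a monic divisor of the characteristic polynomial of the integer matrix $M$, so it has integer coefficients. Let $Z$ be the product of:

- all nonzero differences $\psi_i-\psi_j$;
- the numbers $\mu_\ell(1)$, for all $\ell$;
- the determinants $\det\big(w_\ell[i+k]\big)_{0\le i,k<\deg\mu_\ell}$, for all $\ell$.

The determinants are nonzero, since a kernel vector would give a recurrence of degree less than $\deg\mu_\ell$. With Lemma 3, this shows that $Z$ is a nonzero integer.

We have $\log\sigma=O(N^4\log(NB))$, and by (8) the roots of $\mu_\ell$ have modulus at most $N\sigma$. Together with Lemma 4, this shows that each of the $O(N^2)$ factors of $Z$ has $O(N^6\log(NB))$ bits. Hence $Z$ has $O(N^8\log(NB))$ prime divisors. By Chebyshev's estimate, $[R,2R]$ contains $\Omega(R/\log R)$ primes. For large enough $c$, the prime $q$ divides $Z$ with probability at most $1/(2N)$.

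Suppose that $q$ does not divide $Z$. Then labels that agree modulo $q$ are equal, so the nodes of $S$ have the same sequence. Its minimal polynomial over $\mathbb F_q$ is $\mu_\ell$ reduced modulo $q$, because the corresponding determinant remains nonzero. By Lemma 2 over $\mathbb F_q$, the output is the reduction of
$$H^k\mu_\ell(H)u/\mu_\ell(1)=(\mathbf 1^\top u)\,\xi/\mathbf 1^\top\xi .$$

Each entry is a fraction with numerator at most $NB^2$ in modulus and denominator at most $NB$. When $q>2N^2B^3$, such a fraction is determined by its residue, and the extended Euclidean algorithm recovers it using $O(\log q)$ bits [10, Sec. 5.10]. After both runs, one more flood gives (5), and a local division gives $\overline u$. ■

By the matrix-tree theorem, $\xi_j\le\prod_{i\ne j}\mathcal D_i^+$. Thus $B=N^N$ is always admissible for scaling. When $B$ is polynomial in $N$, the nodes need only $O(\log N)$ bits.

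### E. Comparison to Existing Work

The table compares worst-case guarantees for scaling by anonymous broadcasting nodes.

| Method | Exact weights after | Scalars stored per node | Scalars per message |
|---|---|---|---|
| Scaling and real balancing [1], [2], [3] | only in the limit | $O(1)$ | $O(1)$ |
| Minimal polynomials [4], [5], [6] | $O(n)$ rounds | order $n$ | $O(1)$ |
| Views and history trees [7] | $O(n)$ rounds | polynomial in $n$ | polynomial in $n$ |
| Theorem 1 | $O(n\log n)$ rounds | $O(1)$ | $O(1)$ |

The minimal polynomial methods are the closest to ours. They give exact weights when applied to a linear iteration that converges to a multiple of $\pi$. Theorem 1 reduces their memory by a factor of order $n$, at the cost of a logarithmic factor in rounds. We know of no published algorithm in this model that reaches exact weights with constant memory in any polynomial number of rounds.

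The finite-time balancing algorithms in [3] and [11] assign different weights to different outgoing edges, so nodes must address individual out-neighbors. The finite-rate algorithm in [12] converges asymptotically. History trees also handle changing graphs, and recent work obtains optimal termination times for counting with leaders [13], but it does not keep memory or messages small.

Several of our tools are adapted from other areas. Besides [8] and [9], Lanczos-type recursions that avoid breakdown with a fixed number of vectors appear in [14]. Recovering a vector's minimal polynomial from a generic scalar projection is the idea behind Wiedemann's method [15]. Computing coefficients in blocks follows $s$-step Krylov methods [16], and Lemma 6 is modeled on systolic arrays for the Euclidean algorithm [17]. Lemma 7 borrows the use of signals with different speeds from firing squad synchronization [18]. Kronecker substitution, reduction modulo a random prime, and doubling an unknown parameter are standard.

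The new elements are the observation scheme of Lemma 3, the embedding of a pipeline in an arbitrary anonymous directed graph, and the constant-memory delivery schedule.

## V. Concluding Remarks

On a fixed, strongly connected directed graph, synchronous anonymous nodes that know their out-degrees can compute exact doubly stochastic weights in $O(n\log n)$ rounds, with a constant number of exact registers each. The same holds for the average of integer initial values.

The algorithms rely on exact or modular arithmetic, and we make no claim about their behavior under rounding errors. It remains open whether the logarithmic factor between Theorem 1 and Proposition 2 can be removed with constant memory. It is also open whether the bounds of Theorem 2 can be met without randomness.

## References

[1] A. D. Domínguez-García and C. N. Hadjicostis, "Distributed matrix scaling and application to average consensus in directed graphs," *IEEE Trans. Automatic Control*, vol. 58, no. 3, 2013.

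[2] A. D. Domínguez-García and C. N. Hadjicostis, "Convergence rate of a distributed algorithm for matrix scaling to doubly stochastic form," in *Proc. IEEE Conf. Decision and Control*, 2014.

[3] A. I. Rikos, T. Charalambous, and C. N. Hadjicostis, "Distributed weight balancing over digraphs," *IEEE Trans. Control of Network Systems*, vol. 1, no. 2, pp. 190–201, 2014.

[4] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," in *Proc. American Control Conf.*, 2007.

[5] T. Charalambous et al., "Decentralised minimum-time average consensus in digraphs," in *Proc. IEEE Conf. Decision and Control*, 2013, pp. 2617–2622.

[6] T. Charalambous, M. G. Rabbat, M. Johansson, and C. N. Hadjicostis, "Distributed finite-time computation of digraph parameters: Left-eigenvector, out-degree and spectrum," *IEEE Trans. Control of Network Systems*, vol. 3, no. 2, pp. 137–148, 2016.

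[7] G. Viglietta, "History trees and their applications," arXiv:2404.02673, 2024.

[8] P. Wesseling and P. Sonneveld, "Numerical experiments with a multiple grid and a preconditioned Lanczos type method," in *Lecture Notes in Mathematics*, vol. 771. Springer, 1980, pp. 543–562.

[9] B. Beckermann and G. Labahn, "A uniform approach for the fast computation of matrix-type Padé approximants," *SIAM J. Matrix Analysis and Applications*, vol. 15, no. 3, 1994.

[10] J. von zur Gathen and J. Gerhard, *Modern Computer Algebra*, 3rd ed. Cambridge University Press, 2013.

[11] B. Gharesifard and J. Cortés, "Distributed strategies for generating weight-balanced and doubly stochastic digraphs," *European J. Control*, vol. 18, no. 6, 2012.

[12] C.-S. Lee, N. Michelusi, and G. Scutari, "Finite rate distributed weight-balancing and average consensus over digraphs," arXiv:1901.00611, 2019.

[13] G. A. Di Luna and G. Viglietta, "Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability," arXiv:2611.01761, 2026.

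[14] C. Brezinski, M. Redivo Zaglia, and H. Sadok, "New look-ahead Lanczos-type algorithms for linear systems," *Numerische Mathematik*, vol. 83, 1999.

[15] D. H. Wiedemann, "Solving sparse linear equations over finite fields," *IEEE Trans. Information Theory*, vol. 32, no. 1, 1986.

[16] A. T. Chronopoulos and C. W. Gear, "s-step iterative methods for symmetric linear systems," *J. Computational and Applied Mathematics*, vol. 25, no. 2, 1989.

[17] R. P. Brent and H. T. Kung, "Systolic VLSI arrays for polynomial GCD computation," *IEEE Trans. Computers*, vol. C-33, no. 8, 1984.

[18] A. Waksman, "An optimum solution to the firing squad synchronization problem," *Information and Control*, vol. 9, no. 1, 1966.
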